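# Saddle Points of Iterative Hard Thresholding: A Persistent Trap, and a Krylov Bound under Random Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Damadi and Shen proved that iterative hard thresholding (IHT) leaves every HT-unstable stationary point. For a nonconvex objective, an HT-stable point can still be a saddle on its own support. We study when IHT converges to such a point.

First, the usual remedies fail. We construct a real analytic objective on which IHT converges to a nondegenerate saddle for an open set of sparse initial points, every small linear perturbation, and every stepsize sequence in $[1/(2L),1/L]$.

Second, we consider independent, atomless, nonsummable stepsizes of at most $1/L_s$, where $L_s$ is the restricted smoothness constant. Suppose the limit has the maximal number $s$ of nonzero entries. For a $C^2$ objective, convergence to a strict saddle almost surely forces the restricted gradient to become exactly orthogonal to the eigenvectors of the current restricted Hessian whose eigenvalues lie below any fixed negative level. For a real analytic objective and the initial point zero, it forces
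$$\operatorname{ind}+\operatorname{rank}[\,g,\ Ag,\ \dots,\ A^{s-1}g\,]\le s .$$
Here $\operatorname{ind}$ counts the negative eigenvalues of the Hessian at the limit, $g$ and $A$ are the gradient and Hessian **at the initial point**, and all three are restricted to the final support. The bound is sharp and has a version for every initial point. The saddles may be degenerate and non-isolated, and the randomness in the stepsizes may vanish arbitrarily fast.

## 1 Introduction

Sparsity constraints often accompany nonconvex losses, for example in robust regression and in the compression of neural networks. The common model is
$$
\min f(x)\quad\text{s.t.}\quad x\in C_s=\{x\in\mathbb R^n:\|x\|_0\le s\},\qquad 1\le s<n. \tag{P}
$$
The standard first-order method alternates a gradient step with the operator $H_s$, which keeps $s$ entries of largest magnitude.

> **Algorithm 1 (IHT).** Given $x^0\in C_s$ and stepsizes $\gamma_k>0$, choose
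> $$x^{k+1}\in H_s\big(x^k-\gamma_k\nabla f(x^k)\big),\qquad k=0,1,\dots$$

Damadi and Shen [8] divide the stationary points of (P) into HT-stable and HT-unstable ones, and show that IHT escapes the latter from any start. If $f$ is convex on each support, an HT-stable point is a local minimizer. Otherwise it may have negative curvature inside its support. This raises four questions.

- **(Q1)** Do a random start and a random linear perturbation keep IHT away from these saddles, as they do for gradient descent?
- **(Q2)** What must an IHT sequence look like if it converges to one?
- **(Q3)** Can this be excluded from the initial data, without locating the saddles or assuming that they are nondegenerate?
- **(Q4)** When is the limit a local minimizer, and how fast is it approached?

### Summary of Contributions

- **A trap (Theorem 1).** The answer to (Q1) is no, even for a real analytic objective and even if the stepsizes are also random.
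- **A necessary condition (Theorem 2).** Let $f$ be $C^2$ and restricted strongly smooth, with random stepsizes as in Definition 3. Almost surely, if the support becomes constant and the limit is a strict saddle on it, the gradient eventually has no component along eigenvectors with eigenvalues below any fixed negative level.
- **An index bound (Theorem 3).** If $f$ is also real analytic, the number of negative eigenvalues at the limit is at most the codimension of a Krylov space. That space is computed at the initial point, after setting to zero the entries that the run ever discards.
- **Convergence (Corollaries 1 and 2).** The bound gives a rank test. For analytic objectives with bounded sublevel sets and random stepsizes in a compact subinterval of $(0,1/L_s)$, passing the test makes every limit with $s$ nonzero entries second-order stationary, almost surely. After a generic separable quadratic perturbation, IHT converges linearly to a strict local minimizer of the perturbed problem.

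## 2 Related work

IHT goes back to Blumensath and Davies [5]. Beck and Eldar [4] showed that its accumulation points are $L$-stationary. Damadi and Shen [8] included the endpoint stepsize $1/L_s$ and proved escape from HT-unstable points. Their local convergence result assumes strict convexity on each support.

For gradient descent, Lee et al. [12] proved that almost every initial point avoids strict saddles. By Sard's theorem, the limits are then strict local minimizers for almost every linear perturbation. Muşat and Boumal [13] extended avoidance to a line search and to varying stepsizes. These arguments need preimages of null sets to be null. A change of support can destroy that property, because it discards coordinates. Related avoidance theorems cover proximal methods for weakly convex functions [9] and nonconvex regularizers [2].

Another approach uses noise, following Pemantle [14]. Recent work weakens the excitation assumptions for stochastic methods [15] and studies perturbed sparse optimization without strict complementarity [16].

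The closest result is that of Chen, Li and Lu [7]. They randomize both the coordinate and the stepsize in coordinate descent, and obtain avoidance from every initial point that is not itself a strict saddle. They assume that the saddles are nondegenerate and that every coordinate direction excites the unstable subspace. We make neither assumption, and only one scalar per iteration is random.

| Paper | Method | Source of randomness | Limits excluded |
|---|---|---|---|
| [8] | IHT | none | HT-unstable points |
| [12, 13] | gradient descent | initial point | strict saddles |
| [9] | proximal methods, weakly convex | initial point | active strict saddles |
| [7] | coordinate descent | coordinates and stepsizes | nondegenerate saddles, under an excitation condition |
| This paper | IHT, analytic $f$ | stepsizes | strict saddles with $s$ nonzeros, under a rank test on the initial data |

Several of our tools are classical. The Krylov rank is Kalman's controllability rank, and spanning derivatives with respect to past inputs is the accessibility argument of discrete-time control [11]. Invariant cones come from stable manifold theory [10]. The trap uses products of positive definite matrices, studied by Ballantine [3].

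## 3 Definitions

For $S\subseteq\{1,\dots,n\}$, let $\mathbb R^S$ be the corresponding coordinate subspace and $P_S$ the projection onto it. Write $g_S(x)=\nabla_Sf(x)$ and $A_S(x)=\nabla^2_{SS}f(x)$.

**Definition 1 (RSS).** The function $f$ is $L_s$-restricted strongly smooth ($L_s$-RSS) if
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{L_s}{2}\|y-x\|^2\qquad\text{for all }x,y\in C_s .$$
For $f\in C^2$ this implies $A_S(x)\preceq L_sI$ whenever $|S|\le s$ and $x\in\mathbb R^S$.

**Definition 2 (Stability and index).** A point $x\in C_s$ is *HT-stable* for $\gamma>0$ if $x\in H_s(x-\gamma\nabla f(x))$. It is *strictly* HT-stable if, in addition, its support $S$ has $s$ elements and
$$\min_{i\in S}|x_i|>\gamma\max_{j\notin S}|\nabla_jf(x)|.$$
An HT-stable point with fewer than $s$ nonzero entries has $\nabla f(x)=0$ [4, 8].

The *index* $\operatorname{ind}_S(x)$ is the number of negative eigenvalues of $A_S(x)$, counted with multiplicity. A point with support $S$ is a *strict saddle* if $g_S(x)=0$ and $\operatorname{ind}_S(x)\ge1$.

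**Definition 3 (Random stepsizes).** The stepsizes are *random* if they are independent, take values in $(0,1/L_s]$, have laws without atoms, and satisfy $\sum_k\gamma_k=\infty$ almost surely.

For example, $\gamma_k$ may be uniform on $[1/L_s-\epsilon_k,\,1/L_s]$, where $0<\epsilon_k\le 1/(2L_s)$ tends to zero as fast as one likes. Below, "almost surely" refers to the stepsizes, with $f$ and $x^0$ fixed. The conclusions hold for all ways of breaking ties at once.

**Definition 4 (Settling).** A sequence *settles on $S$ from time $K$* if $\operatorname{supp}(x^k)=S$ for all $k\ge K$.

If $x^k\in C_s$ converges to a point with $s$ nonzero entries, it settles on the support of that point.

**Definition 5 (Krylov rank and test).** Set
$$r_S(x)=\operatorname{rank}\big[\,g_S(x),\ A_S(x)g_S(x),\ \dots,\ A_S(x)^{|S|-1}g_S(x)\,\big].$$
The pair $(f,x^0)$ *passes the Krylov test* if $r_S(P_Tx^0)=s$ whenever $T\subseteq S$ and $|S|=s$.

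For $x^0=0$, the test involves only $\nabla f(0)$ and $\nabla^2f(0)$.

## 4 Results

The proofs are in the Appendix.

### 4.1 A trap that survives the usual remedies

**Theorem 1.** Let $s=7$, $n\ge14$ and $S=\{1,\dots,7\}$. There is a real analytic $f:\mathbb R^n\to\mathbb R$, with $L$-Lipschitz gradient and quadratic growth at infinity, that has the following property. Take

- any $c\in\mathbb R^n$ with $\|c\|\le1$,
- any $x^0\in C_s$ with $\|x^0\|\le1$ and $P_Sx^0=0$,
- any stepsizes in $[1/(2L),1/L]$.

Then IHT applied to $f-\langle c,\cdot\rangle$ converges to a point $x^*$ with support $S$. This point is strictly HT-stable for $1/L$, and $A_S(x^*)$ is nonsingular with exactly one negative eigenvalue.

A uniformly random support misses $S$ with probability at least $1-49/n$. So the failure probability is close to one for large $n$, even if the start, the linear term and the stepsizes are all randomized within these ranges.

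Two effects combine here. The first thresholding step erases the initial point. After that, a rotational symmetry leaves an invariant subspace for every $c$, and the subspace turns with $c$.

### 4.2 Sequences that converge to a strict saddle

**Theorem 2.** Let $f$ be $C^2$ and $L_s$-RSS, let $x^0\in C_s$, and let the stepsizes be random. Almost surely, the following holds. Suppose the IHT sequence converges to $x^*$, settles on $S$ from time $K$, and $q=\operatorname{ind}_S(x^*)\ge1$. Then:

a) $r_S(x^k)\le|S|-q$ for all $k\ge K$, with at most $|S|-q$ exceptions.

b) For every $\epsilon>0$ and all sufficiently large $k$, the vector $g_S(x^k)$ is orthogonal to every eigenvector of $A_S(x^k)$ with eigenvalue at most $-\epsilon$.

Part b) is an exact equality at finite times. Nothing is assumed about the kernel of $A_S(x^*)$ or about nearby stationary points.

The proof follows the span of the derivatives of $x^k$ with respect to past stepsizes. This span gains a dimension whenever it fails to contain the current Krylov space. Along a trapped sequence, it cannot contain an expanding direction.

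### 4.3 The index bound

**Theorem 3.** Let $f$ be real analytic on $\mathbb R^n$ and $L_s$-RSS, let $x^0\in C_s$, and let the stepsizes be random. Almost surely, if the IHT sequence converges to $x^*$ and settles on $S$, then
$$
\operatorname{ind}_S(x^*)+r_S(P_Tx^0)\le|S|,\qquad T=\bigcap_{k\ge0}\operatorname{supp}(x^k). \tag{1}
$$
In particular, if $(f,x^0)$ passes the Krylov test, IHT almost surely does not converge to a strict saddle with $s$ nonzero entries.

**Remark 1 (Sharpness).** Equality occurs in (1) for every index $1\le q<s$. Split $\mathbb R^S=\mathcal K\oplus\mathcal K^\perp$, where $|S|=s$, $\dim\mathcal K=s-q$ and $\mathbf 1\in\mathcal K$. Use orthonormal coordinates $(y,u)$ for this splitting. Choose $A\succ0$ on $\mathcal K$ so that the vectors $A^j\mathbf 1$ span $\mathcal K$, and put
$$f=\tfrac12\langle y-\mathbf 1,A(y-\mathbf 1)\rangle+\sum_{i=1}^q\cos u_i+\tfrac12\|x_{S^c}\|^2 .$$
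IHT started at zero stays in $\mathcal K$ and converges to $\mathbf 1$. The index there is $q$, and $r_S(0)=s-q$.

**Remark 2 (Other masks).** The proofs use only the recursion $x^{k+1}=P_{S_{k+1}}(x^k-\gamma_k\nabla f(x^k))$ with $|S_k|\le s$ and $x^0\in\mathbb R^{S_0}$. Theorems 2 and 3 therefore hold for any rule that selects the masks $S_k$, with masks in place of supports. This includes group sparsity and prune-and-regrow rules.

Taking every mask to be $\{1,\dots,n\}$ gives a result for gradient descent. If $f$ is analytic, $\nabla^2f\preceq LI$, and the stepsizes are random in $(0,1/L]$, then almost surely any limit satisfies $\operatorname{ind}(x^*)+r(x^0)\le n$.

The test holds generically in several settings.

**Proposition 1.** Let $f$ be $C^2$.

a) Suppose $\nabla f(0)$ has no zero entry and all $s\times s$ principal submatrices of $\nabla^2f(0)$ are nonsingular. Then $(f(D\,\cdot),0)$ passes the test for almost every positive diagonal matrix $D$.

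b) Let $f(x)=\sum_{i=1}^m\ell_i(a_i^\top x)$, with $m\ge s$, $\ell_i\in C^2$ and $\ell_i'(0)\ell_i''(0)\ne0$ for all $i$. Then $(f,0)$ passes the test for almost every design $(a_1,\dots,a_m)$.

c) Fix $x^0\in C_s$ and put
$$f_{c,d}(x)=f(x)+\tfrac12\sum_i d_ix_i^2-\langle c,x\rangle .$$
Then $(f_{c,d},x^0)$ passes the test for almost every $(c,d)$. If every matrix $A_S(P_Tx^0)$ in the test has simple eigenvalues, then $(f_{c,0},x^0)$ passes it for almost every $c$.

In part a), $D$ preserves $C_s$, so the rescaled problem is (P) in different units. All its saddles are still present, including the degenerate ones. Part c) shows that an analytic example like Theorem 1 needs repeated eigenvalues in the initial data.

### 4.4 Convergence to second-order points

**Corollary 1.** Let $f$ be real analytic and $L_s$-RSS, with bounded sublevel sets in $C_s$. Suppose $(f,x^0)$ passes the Krylov test. Let the stepsizes be random and lie in a fixed compact subinterval of $(0,1/L_s)$. Then IHT almost surely converges to a point $x^*$ that is HT-stable for $\limsup_k\gamma_k$, and one of the following holds:

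- $\|x^*\|_0=s$ and $A_{\operatorname{supp}(x^*)}(x^*)\succeq0$;
- $\|x^*\|_0<s$ and $\nabla f(x^*)=0$.

**Corollary 2.** Let $f$ be real analytic, $L_s$-RSS and bounded below on $C_s$. Fix $x^0\in C_s$ and $\delta>0$. Let the stepsizes be random and lie in a fixed compact subinterval of $(0,1/(L_s+\delta))$. For almost every $(c,d)\in\mathbb R^n\times(0,\delta)^n$, IHT applied to $f_{c,d}$ almost surely converges to a strict local minimizer of $f_{c,d}$ on $C_s$. The convergence is eventually Q-linear.

## 5 Example

The following instance can be checked by hand. Let $n=3$, $s=2$, $x^0=0$ and
$$f(x)=\tfrac14(x_1+x_2-2)^2+\tfrac12\cos(x_1-x_2)+\tfrac12\big(x_3-\tfrac12\big)^2 ,$$
so that $L_s=1$. For stepsizes in $(0,1]$ with divergent sum, IHT produces
$$x^k=(a_k,a_k,0),\qquad a_{k+1}=a_k+\gamma_k(1-a_k).$$
Indeed, $a_{k+1}\ge\gamma_k$, while the third entry of the gradient step is $\gamma_k/2$. The limit $(1,1,0)$ is strictly HT-stable and has index one. Since $r_{\{1,2\}}(0)=1$, equality holds in (1).

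Now rescale by $D=\operatorname{diag}(1,\alpha,1)$ with $\alpha>0$. The Krylov determinants at the origin are:

| Support | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|
| Determinant | $\alpha(1-\alpha^2)$ | $1/2$ | $\alpha/2$ |

For every $\alpha\ne1$, IHT on the rescaled problem with random stepsizes almost surely avoids all strict saddles with two nonzero entries. The same holds for every other analytic RSS objective with this gradient and Hessian at the origin, however degenerate its saddles are.

## 6 Conclusion

HT-stable saddles can attract IHT despite random initialization, linear perturbation and random stepsizes. Under random stepsizes, however, a sequence whose support settles can converge to a strict saddle only through an exact loss of Krylov rank. For analytic objectives, that loss is already present in the initial data.

The positive results do not cover constant stepsizes and give no bound on escape times. Theorems 2 and 3 also leave open sequences whose support never settles, which can converge only to points with fewer than $s$ nonzero entries.

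## Appendix

### A. Proof of Theorem 1

Let $\mathcal V=\mathbb R^{3\times2}\times\mathbb R$, with the Euclidean inner product and points $z=(X,\tau)$. Let $\mathcal V_0$ be the subspace where the third row of $X$ vanishes, and put $J=\binom{I_2}{0}$.

Call a function *invariant* if it is unchanged by $(X,\tau)\mapsto(RX,\tau)$ for all $R\in O(3)$. Call it *admissible* if it equals an invariant function minus $\langle C,X\rangle$, where $C$ has zero third row. An admissible function is even in the third row, so its gradient maps $\mathcal V_0$ into $\mathcal V_0$.

**Step 1: the saddle.** Put
$$Y_*=J\operatorname{diag}(2,-1),\qquad B_*=\operatorname{diag}(\tfrac12,-1),\qquad G_*=\operatorname{diag}(4,1),$$
$$\Phi_*(Y)=\tfrac12\operatorname{tr}(YB_*Y^\top)+\|Y^\top Y-G_*\|_F^2-\langle J,Y\rangle .$$
Since $Y_*B_*=J$ and $Y_*^\top Y_*=G_*$, the point $Y_*$ is critical. The Hessian there is the quadratic form
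$$\tfrac{65}{2}W_{11}^2+7W_{22}^2+\big(15W_{12}^2-16W_{12}W_{21}+\tfrac92W_{21}^2\big)+\tfrac12W_{31}^2-W_{32}^2 .$$
The bracket is positive definite because $256<270$. So the Hessian is nonsingular of index one, and it is positive definite on matrices with zero third row.

**Step 2: steering from zero to the saddle.** The finite products of symmetric positive definite $2\times2$ matrices form a group. This group contains the open set of matrices with distinct positive eigenvalues, because
$$V\Lambda V^{-1}=(V\Lambda V^\top)(VV^\top)^{-1}.$$
It is therefore an open subgroup of the connected group $GL_2^+(\mathbb R)$, and hence all of it. Write $\operatorname{diag}(-1,-4)=M_1\cdots M_p$ with each $M_i\succ0$.

Identify matrices with zero third row with $2\times2$ matrices, and consider
$$\dot Y=I-YB(t),\qquad Y(0)=0 .$$
Choose the symmetric matrix $B(t)$ in three stages.

1. Use $B=0$ for time $1$. This gives $Y=I$.
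2. For $i=1,\dots,p$, use $B=-\delta^{-1}\log M_i$ for time $\delta$. Each interval sends $Y$ to $YM_i+O(\delta)$, so this stage ends at $\operatorname{diag}(-1,-4)+O(\delta)$.
3. Use $B=0$ for time $3$. This gives $Y=Y_*+O(\delta)$.

For small $\delta$, Step 1 shows that the gradient flow of $\Phi_*$ from this endpoint converges to $Y_*$.

Now smooth the switches over sufficiently short intervals. By continuous dependence, we obtain a time $T_0$ and a smooth function
$$\Phi(Y,t)=\tfrac12\operatorname{tr}(YB(t)Y^\top)+\chi(t)\|Y^\top Y-G_*\|_F^2-\langle J,Y\rangle$$
with two properties. It equals $\Phi_*$ for $t\ge T_0$, and the solution of $\dot Y=-\nabla_Y\Phi(Y,t)$, $Y(0)=0$, converges to $Y_*$.

**Step 3: making time a variable.** Choose a smooth $\psi$ with $\psi'=-1$ on $(-\infty,T_0]$, with $\psi'<0$ on $[T_0,T_0+1)$, and with $\psi'(T_0+1)=0<\psi''(T_0+1)$. The function
$$F_\epsilon(X,\tau)=\psi(\tau)+\epsilon^2\Phi(X/\epsilon,\tau)$$
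is admissible. In the variable $Y=X/\epsilon$, its gradient flow is
$$\dot Y=-\nabla_Y\Phi(Y,\tau),\qquad\dot\tau=-\psi'(\tau)-\epsilon^2\partial_\tau\Phi(Y,\tau).$$

At $\epsilon=0$, the solution of this system from the origin converges to $(Y_*,T_0+1)$. This equilibrium is asymptotically stable within $\mathcal V_0$, and near it the system does not depend on $\epsilon$. The convergence therefore persists for small $\epsilon>0$.

Uniformly for small $\epsilon$, the quantities $Y$ and $\dot Y$ are bounded. Also $\dot\tau\ge\frac12$ until $\tau$ reaches $T_0$, and $\tau\ge T_0$ afterwards. Hence $\|Y(t)\|_F\le C_0\tau(t)$, with $C_0$ independent of $\epsilon$.

Identify $\mathcal V$ isometrically with $\mathbb R^7$ so that $(0,1)$ becomes $\mathbf 1/\sqrt7$. Every coordinate of $z$ is then at least $\tau/\sqrt7-\epsilon\|Y\|_F$. Fix $\epsilon$ small enough that the initial velocity, the points $z(t)$ for $t>0$, and the limit $z_*$ all lie in the open positive orthant. The Hessian of $F_\epsilon$ at $z_*$ is nonsingular of index one, and positive definite on $\mathcal V_0$.

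**Step 4: robustness.** Let $\mathcal B$ be a closed ball about the origin whose interior contains the trajectory and its limit. We claim that there are $\eta,\bar\gamma,\beta,C_1>0$ with the following property.

Let $\tilde F$ be admissible with $\|\tilde F-F_\epsilon\|_{C^2(\mathcal B)}\le\eta$, and let the stepsizes lie in $(0,\bar\gamma]$ with divergent sum. Then gradient descent on $\tilde F$ from zero converges to a nondegenerate critical point of index one, and
$$
\min_i z^k_i\ge2\beta\theta_k,\qquad\|z^k\|\le C_1\theta_k,\qquad\text{where }\theta_k=\min\Big(1,\sum_{j<k}\gamma_j\Big). \tag{2}
$$

To prove this, note first that the iterates stay in $\mathcal V_0$. For small $\eta$, the restriction $\tilde F|_{\mathcal V_0}$ is uniformly strongly convex on a fixed neighborhood of $z_*$ and has a minimizer $\tilde z$ close to $z_*$. By admissibility, $\tilde z$ is critical for $\tilde F$. By continuity, its Hessian is nonsingular of index one. For small $\bar\gamma$, gradient descent contracts to $\tilde z$ from a smaller fixed neighborhood of $z_*$ in $\mathcal V_0$.

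The flow of $F_\epsilon$ enters that neighborhood in finite time. Up to that time, the iterates differ from the flow by $O(\eta+\bar\gamma)$, by the error bound for Euler's method. This proves convergence. Near time zero, (2) holds because $-\nabla\tilde F$ is close to the initial velocity. Afterwards it holds because the iterates stay in a fixed compact subset of the open orthant.

**Step 5: analyticity and linear perturbations.** Multiply the invariant function $F_\epsilon+\epsilon\langle J,X\rangle-\frac12\|z\|^2$ by a smooth radial cutoff that equals one near $\mathcal B$. Convolve the product with a narrow isotropic Gaussian, and call the result $G$. Then
$$F(z)=\tfrac12\|z\|^2+G(z)-\epsilon\langle J,X\rangle$$
is admissible and real analytic, has bounded Hessian, and grows quadratically. For a narrow enough Gaussian, it is within $\eta/2$ of $F_\epsilon$ in $C^2(\mathcal B)$.

Subtract an arbitrary small linear function from $F$, and call the result $F'$. It equals an invariant function minus $\langle C',X\rangle$, with $C'$ close to $\epsilon J$. There is $R\in O(3)$ close to $I$ such that $RC'$ has zero third row. Then $\tilde F(X,\tau)=F'(R^\top X,\tau)$ is admissible, and Step 4 applies to it.

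Rotating back, gradient descent on $F'$ from zero converges to a nondegenerate critical point of index one. Since $R$ is close to $I$, (2) gives $\min_iz_i^k\ge\beta\theta_k$.

**Step 6: thresholding.** Choose $L\ge\max(1,\,1/\bar\gamma,\,\sup\|\nabla^2F\|)$ and set
$$f(z,y)=F(z)+\tfrac L2\|y\|^2,\qquad(z,y)\in\mathbb R^7\times\mathbb R^{n-7}.$$
Take $\rho<\beta/(8L)$ so small that Step 5 covers linear perturbations of norm at most $\rho$. Let $\|c\|\le\rho$ and $x^0=(0,y^0)$ with $\|y^0\|\le\rho$, and let the stepsizes lie in $[1/(2L),1/L]$.

By induction, the $y$-part of each gradient step has norm at most $2\rho$. Each entry of its $z$-part is at least $\beta/(2L)>2\rho$. So $H_s$ keeps exactly the $z$-part, and IHT coincides with the gradient descent of Step 5.

The nonzero entries of the limit are at least $\beta$, and the gradient outside $S$ has norm at most $\rho$. Hence the limit is strictly HT-stable for $1/L$. Finally, replacing $f$ by $\rho^{-2}f(\rho\,\cdot)$ preserves $L$ and changes both radii from $\rho$ to $1$. ∎

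### B. Proof of Theorem 2

We first work on one support. Let $\varphi\in C^2(\mathbb R^d)$ satisfy $\nabla^2\varphi\preceq LI$. Fix $z^0$, take random stepsizes in $(0,1/L]$, and set
$$z^{k+1}=z^k-\gamma_kg_k,\qquad g_k=\nabla\varphi(z^k),\qquad A_k=\nabla^2\varphi(z^k),\qquad M_k=I-\gamma_kA_k .$$
The iterate $z^k$ is a $C^1$ function of the earlier stepsizes. Define
$$v_{j,k}=\frac{\partial z^k}{\partial\gamma_j}=-M_{k-1}\cdots M_{j+1}g_j\quad(j<k),\qquad\mathcal T_k=\operatorname{span}\{v_{j,k}:j<k\}.$$
Then $\mathcal T_0=\{0\}$ and $\mathcal T_{k+1}=M_k\mathcal T_k+\mathbb Rg_k$.

Let $\mathcal K_k=\operatorname{span}\{A_k^ig_k:i\ge0\}$. Write $g_k=\sum_\lambda g_{k,\lambda}$ for the decomposition along the distinct eigenspaces of $A_k$. The components $g_{k,\lambda}$ span $\mathcal K_k$.

**Lemma 1.** Almost surely, $\dim\mathcal T_k$ is nondecreasing, and $\dim\mathcal T_{k+1}=\dim\mathcal T_k+1$ whenever $\mathcal K_k\not\subseteq\mathcal T_k$.

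*Proof.* Almost surely $\gamma_k<1/L$. Then $M_k$ is invertible and
$$\mathcal T_{k+1}=M_k\big(\mathcal T_k+\mathbb RM_k^{-1}g_k\big).$$
Condition on $\gamma_0,\dots,\gamma_{k-1}$, which determine $g_k$, $A_k$ and $\mathcal T_k$. If $\mathcal K_k\not\subseteq\mathcal T_k$, choose $\ell$ orthogonal to $\mathcal T_k$ but not to $\mathcal K_k$. Consider
$$t\longmapsto\langle\ell,(I-tA_k)^{-1}g_k\rangle=\sum_\lambda\frac{\langle\ell,g_{k,\lambda}\rangle}{1-t\lambda}.$$
The functions $1/(1-t\lambda)$ for distinct $\lambda$ are linearly independent. So this rational function is not identically zero, and it has finitely many zeros. The stepsize $\gamma_k$ is independent of the past and atomless, so it misses them almost surely. Thus $M_k^{-1}g_k\notin\mathcal T_k$. ∎

Next fix $\mu>0$ and a symmetric matrix $A$ with $q\ge1$ eigenvalues in $(-\infty,-\mu]$ and the rest in $[0,L]$. Let $P$ be the projection onto its negative eigenspace, let $Q=I-P$, and define the open cone
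$$\mathcal C=\{v:\|Pv\|>\|Qv\|\}.$$

**Lemma 2.** Let $\|A'-A\|\le\mu/8$, $0<t\le1/L$ and $M=I-tA'$.

1. If $v\in\mathcal C$, then $Mv\in\mathcal C$ and $\|PMv\|\ge(1+\frac34t\mu)\|Pv\|$.
2. If $v\notin\mathcal C$, then $\|QMv\|\le(1+\frac14t\mu)\|Qv\|$.
3. Every eigenvector of $A'$ with eigenvalue at most $-\mu/2$ lies in $\mathcal C$.

*Proof.* We have
$$\|P(I-tA)v\|\ge(1+t\mu)\|Pv\|,\qquad\|Q(I-tA)v\|\le\|Qv\|,$$
$$\|(A'-A)v\|\le\tfrac\mu4\max(\|Pv\|,\|Qv\|).$$
These give part 2 and the growth bound in part 1. For $v\in\mathcal C$ they also give $\|QMv\|\le(1+\frac14t\mu)\|Pv\|$, so $Mv\in\mathcal C$.

For part 3, let $A'v=\lambda v$ with $\lambda\le-\mu/2$. Then $(A-\lambda I)Qv=-Q(A'-A)v$, so $\frac\mu2\|Qv\|\le\frac\mu8\|v\|$. Hence $\|Qv\|\le\|v\|/4$, which implies $v\in\mathcal C$. ∎

**Lemma 3.** Let $U$ be a bounded open ball on which $\|\nabla^2\varphi-A\|\le\mu/8$. Almost surely, for every $k$: if $z^m\in U$ for all $m\ge k$, then $\mathcal T_k\cap\mathcal C=\emptyset$.

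*Proof.* Discard the null event on which the stepsizes are summable.

Consider two gradient descent sequences that use the same stepsizes from time $k$ on and stay in $U$ from that time on. Their difference evolves by matrices $I-\gamma_mA'_m$, where $A'_m$ is an average of Hessians along a segment in $U$. If the difference at time $k$ lay in $\mathcal C$, Lemma 2(1) would make it unbounded. So it lies outside $\mathcal C$.

Fix $j<k$ and consider the Borel event
$$E_{j,k}=\{z^m\in U\text{ for all }m\ge k,\ \text{ and }\ v_{j,k}\in\mathcal C\}.$$
Freeze all stepsizes except $\gamma_j$, and let $t$ belong to the resulting section of $E_{j,k}$. The cone $\mathcal C$ is open and invariant under nonzero scalars. Therefore $z^k(t')-z^k(t)\in\mathcal C$ for all $t'\ne t$ close to $t$. By the previous paragraph, no such $t'$ belongs to the section.

The section thus consists of isolated points and is countable. By independence, atomlessness and Fubini's theorem, $E_{j,k}$ is null. Discard all these events.

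Now suppose $z^m\in U$ for all $m\ge k$. Then $v_{j,m}\notin\mathcal C$ for all $j<k\le m$. Lemma 2(2) gives
$$\|v_{j,m}\|\le2\|Qv_{j,m}\|\le2\|v_{j,k}\|\prod_{i=k}^{m-1}\big(1+\tfrac14\gamma_i\mu\big).$$
By linearity, for each $w\in\mathcal T_k$ the norm of $M_{m-1}\cdots M_kw$ is at most a constant times this product. If $w\in\mathcal C$, Lemma 2(1) shows that the same norm is at least
$$\|Pw\|\prod_{i=k}^{m-1}\big(1+\tfrac34\gamma_i\mu\big).$$
The stepsizes are bounded and have divergent sum, so the ratio of the second product to the first tends to infinity. This is a contradiction. ∎

**The conclusion on one support.** For $q\ge1$ and $\mu\in\{1,\frac12,\frac13,\dots\}$, let $Z_{q,\mu}$ be the set of points whose Hessian has exactly $q$ negative eigenvalues, all at most $-\mu$. Each $z\in Z_{q,\mu}$ is the center of a ball as in Lemma 3, with $A=\nabla^2\varphi(z)$. Countably many of these balls cover $Z_{q,\mu}$. Discard the null event of Lemma 1 and the null events of Lemma 3 for all these balls and all $(q,\mu)$.

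Suppose $z^k\to z^*$, where $z^*$ has index $q\ge1$, and let $\epsilon>0$. Choose $\mu\le2\epsilon$ with $z^*\in Z_{q,\mu}$. The sequence eventually stays in one of the covering balls, so $\mathcal T_k\cap\mathcal C=\emptyset$ for all large $k$. The set $\mathcal C\cup\{0\}$ contains a subspace of dimension $q$. Hence $\dim\mathcal T_k\le d-q$ for large $k$, and then for all $k$ by monotonicity.

By Lemma 1, $\mathcal K_k\subseteq\mathcal T_k$ for all but at most $d-q$ values of $k$. This proves a).

For all large $k$, every component $g_{k,\lambda}$ therefore lies in $\mathcal T_k$, and so outside $\mathcal C$. By Lemma 2(3), it vanishes whenever $\lambda\le-\mu/2$. This proves b).

**Passage to IHT.** With $S_k=\operatorname{supp}(x^k)$, every IHT sequence satisfies
$$
x^{k+1}=P_{S_{k+1}}\big(x^k-\gamma_k\nabla f(x^k)\big). \tag{3}
$$
Let $\sigma=(S_0,\dots,S_K)$ be any finite list of index sets of size at most $s$, with $x^0\in\mathbb R^{S_0}$. Define $x_\sigma(t_0,\dots,t_{K-1})$ by running (3) for $K$ steps from $x^0$, with these prescribed sets and with stepsizes $t_j$.

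The point $x_\sigma(\gamma_0,\dots,\gamma_{K-1})$ is independent of $\gamma_K,\gamma_{K+1},\dots$. Condition on the first $K$ stepsizes and apply the result above to $\varphi=f|_{\mathbb R^{S_K}}$, started at this point. This gives one null event for each $\sigma$, and there are countably many lists $\sigma$.

An IHT sequence that settles from time $K$ coincides, from that time on, with the gradient descent sequence attached to its own list. ∎

### C. Proof of Theorem 3

We use the following fact. The zero set of a nonzero real analytic function $h$ on $\mathbb R^K$ is null for every product of atomless probability measures. For $K=1$, the zero set is countable. For $K>1$, choose $a$ with $h(\cdot,a)\not\equiv0$. By induction, $h(t,a)\ne0$ for almost every $t\in\mathbb R^{K-1}$. For each such $t$, the function $h(t,\cdot)$ has countably many zeros, and Fubini's theorem applies.

Fix a list $\sigma=(S_0,\dots,S_K)$ as in Appendix B, and put $T_\sigma=S_0\cap\dots\cap S_K$. The map $x_\sigma$ is real analytic on all of $\mathbb R^K$. Setting every stepsize to zero in (3) gives
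$$x_\sigma(0)=P_{T_\sigma}x^0 .$$
Each minor of the Krylov matrix for $S_K$ at $x_\sigma(t)$ is analytic in $t$. A minor that is nonzero at $t=0$ is therefore nonzero almost surely at the random stepsizes. So almost surely, for every $\sigma$,
$$
r_{S_K}\big(x_\sigma(\gamma_0,\dots,\gamma_{K-1})\big)\ge r_{S_K}(P_{T_\sigma}x^0). \tag{4}
$$

Let the IHT sequence converge to $x^*$ and settle on $S$. For large $k$, its list $\sigma=(S_0,\dots,S_k)$ has $S_k=S$ and $T_\sigma=T$. If $\operatorname{ind}_S(x^*)=0$, then (1) is trivial. Otherwise, (4) and Theorem 2a) give, for all large $k$,
$$r_S(P_Tx^0)\le r_S(x^k)\le|S|-\operatorname{ind}_S(x^*).$$
This is (1). The last assertion follows because a sequence whose limit has $s$ nonzero entries settles on the support of that limit. ∎

### D. Proof of Proposition 1

There are finitely many pairs $(S,T)$, so we treat one at a time.

**a)** Write $A=A_S(0)$ and $g=g_S(0)$, and restrict $D$ to $S$. Suppose the Krylov space of $(DAD,Dg)$ is proper. Its orthogonal complement is invariant, so it contains an eigenvector $w$ of $DAD$. The eigenvalue $\lambda$ is nonzero because $A$ is nonsingular. Then $v=Dw$ satisfies $Av=\lambda D^{-2}v$ and $\langle g,v\rangle=0$. Thus $D^{-2}$ is a scalar multiple of an element of
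$$\mathcal W=\{W\text{ diagonal}:\ Av=Wv\text{ and }\langle g,v\rangle=0\text{ for some unit vector }v\}.$$

Fix the support $I$ of $v$. Since $g$ has no zero entry, $|I|\ge2$ and $v$ ranges over a manifold of dimension $|I|-2$. For $i\in I$, the entry $W_{ii}=(Av)_i/v_i$ is a smooth function of $v$. There are $s-|I|$ other entries.

So $\mathcal W$ is covered by finitely many smooth images of manifolds of dimension $s-2$. Its scalar multiples form a null subset of $\mathbb R^s$. The claim follows because $D\mapsto D^{-2}$ is a diffeomorphism of the positive orthant.

**b)** The Krylov determinant is a polynomial in the design, so one nonzero value suffices. Number $S$ as $\{1,\dots,s\}$. Take $a_i=\alpha_ie_i$ for $i\le s$ and $a_i=0$ otherwise, with all $\alpha_i\ne0$. Then $g_S(0)$ has no zero entry, and $A_S(0)=\operatorname{diag}(\alpha_i^2\ell_i''(0))$. Choose the $\alpha_i$ so that these diagonal entries are distinct. The determinant is then a nonzero multiple of a nonzero Vandermonde determinant.

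**c)** The determinant is a polynomial in $(c,d)$. For widely separated $d_i$, the restricted Hessian of $f_{c,d}$ at $P_Tx^0$ has simple eigenvalues. Whenever the eigenvalues are simple, we can choose $c$ so that the restricted gradient has a nonzero component along every eigenvector. The determinant is then nonzero. This proves both assertions. ∎

### E. Proofs of the corollaries

**Corollary 1.** Let $\Psi=f+\iota_{C_s}$, where $\iota_{C_s}$ is the indicator function of $C_s$. The function $\Psi$ is subanalytic, has closed domain and is continuous on that domain. It therefore has the Kurdyka–Łojasiewicz property [6, Theorem 3.1].

By [1, Theorem 2.9], a bounded sequence in the domain of such a function converges if there are $a,b>0$ and limiting subgradients $w^{k+1}\in\partial\Psi(x^{k+1})$ with
$$\Psi(x^{k+1})+a\|x^{k+1}-x^k\|^2\le\Psi(x^k),\qquad\|w^{k+1}\|\le b\|x^{k+1}-x^k\| .$$

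Let the stepsizes lie in $[\underline\gamma,\bar\gamma]\subset(0,1/L_s)$. RSS and the projection property of $H_s$ give the first inequality with $a=\frac12(1/\bar\gamma-L_s)$. In particular, the sequence is bounded. The second inequality holds with
$$w^{k+1}=\frac{x^k-x^{k+1}}{\gamma_k}+\nabla f(x^{k+1})-\nabla f(x^k),$$
because $\nabla f$ is Lipschitz on bounded sets. Hence $x^k\to x^*$.

The graph of $H_s$ is closed, so $x^*$ is HT-stable for $\limsup_k\gamma_k$. If $\|x^*\|_0<s$, this forces $\nabla f(x^*)=0$. If $\|x^*\|_0=s$, Theorem 3 shows that the index is zero. ∎

**Corollary 2.** For $d\in(0,\delta)^n$, the function $f_{c,d}$ is $(L_s+\delta)$-RSS and has bounded sublevel sets in $C_s$. For almost every $(c,d)$, three further properties hold.

- The pair $(f_{c,d},x^0)$ passes the Krylov test, by Proposition 1c).
- The gradient $\nabla f_{c,d}$ has no zero in $C_{s-1}$, because $\nabla f_{0,d}(C_{s-1})$ is null for each $d$.
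- Every critical point of $f_{c,d}|_{\mathbb R^S}$ with $|S|=s$ is nondegenerate, by Sard's theorem applied to the gradient of $f_{0,d}|_{\mathbb R^S}$.

By Corollary 1, the sequence almost surely converges to a point $x^*$ whose support $S$ has $s$ elements and whose restricted Hessian is positive definite. Near $x^*$, the set $C_s$ coincides with $\mathbb R^S$. So $x^*$ is a strict local minimizer.

Let $\lambda>0$ be the least eigenvalue of that Hessian. For large $k$, the restricted Hessian along the segment from $x^*$ to $x^k$ lies between $\frac\lambda2I$ and $(L_s+\delta)I$. With $\underline\gamma>0$ a lower bound for the stepsizes, it follows that
$$\|x^{k+1}-x^*\|\le\big(1-\tfrac12\underline\gamma\lambda\big)\|x^k-x^*\| .\qquad∎$$
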